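\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Finitely many clock ratios suffice to verify multi-clock hardware\\ up to any timing margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a cutoff theorem for finite-state hardware whose units run on independent clocks with constant but unknown real periods. The timing model is the one Schmaltz used to verify a FlexRay interface: set-up, hold and propagation times are fractions of the local period, and a metastable register resolves to an arbitrary bit within one cycle. We allow any design, any number $d$ of clocks and any $\omega$-regular specification. Suppose that a design fails for some frequencies, and widen its timing windows by $\eps>0$. It then fails for all frequencies that give the same signs to the integer linear forms with coefficients up to $O(d^5n/\eps)$, where $n$ counts the states of an automaton for the design and its specification. For fixed $d$ and a fixed rational clock tolerance, it is therefore enough to examine integer frequencies of size $O((n/\eps)^{d-1})$. The exponent is optimal. We derive a single-clock digital model of polynomial size that is sound, and complete up to the margin $\eps$. Verification up to this margin is PSPACE-complete, as it is for one clock.
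\end{abstract}

\section{Introduction}

A circuit with several oscillators has to work without knowing their exact frequencies. The edges of its clocks slide past each other, and from time to time a register samples a wire that is still switching. The gates are finite objects, but their correctness is a statement about a continuum of frequency ratios and about executions of unbounded length.

Schmaltz~\cite{Sch11} proved such a statement for a gate-level FlexRay interface. In his model, edge $c$ of unit $u$ occurs at time $c\tau_u$, and the period $\tau_u$ is an unknown real number within a tolerance $\delta$ of a reference. A model checker handles the digital lemmas, while an interactive proof connects them to the clocks. His paper closes by asking for purely digital conditions from which the correctness of similar designs would follow. We consider the general form of this question. Can the analog part of the proof be eliminated for \emph{every} design, with \emph{any} number of clocks, without rejecting correct designs?

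The usual methods give up one of these requirements. Checking a few rational ratios may miss a failure. Letting every cycle choose its own length yields a timed automaton, but adds failures that no constant periods produce. Keeping the periods as parameters yields a parametric timed automaton. Reachability in such automata is undecidable in general~\cite{AHV93}, even with strict guards only~\cite{Doy07}, and even with two clocks and two integer parameters~\cite{TW26}.

We show that the answer is yes, up to an arbitrarily small widening $\eps$ of the set-up, hold and propagation windows. The periods remain constant, so this margin does not accumulate from cycle to cycle. It does not allow us simply to round the frequencies, because any error in a ratio eventually shifts the clocks by whole cycles. Our proof instead builds a new failing execution out of pieces of the old one.

Theorem~\ref{thm:hardware} (Section~\ref{sec:model}) identifies what a design can learn about its frequencies $f_1,\dots,f_d$. Up to the margin, it learns only the signs of the sums $h_1f_1+\dots+h_df_d$ with integers $|h_u|\le H$. The bound $H$ is linear in the number of states and in $1/\eps$. The frequencies may even vary over time, provided that they stay in a compact set on which these signs are fixed. Theorem~\ref{thm:digital} turns this into a single digital proof obligation.

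The paper makes four contributions: (1) a finite partition of the frequency space within whose classes failures transfer, up to the margin; (2) a digital model that is sound, and complete up to the margin; (3) polynomial-space algorithms for verification up to the margin, which extend to timed automata driven by sources of unknown periods; and (4) lower bounds showing that, for fixed $d$, the bounds on coefficients and frequencies have the right order for the automata that we use.

Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:model} defines designs and states the results, and Section~\ref{sec:automata} translates designs into automata. Section~\ref{sec:example} treats the simplest change of frequencies. Section~\ref{sec:proof} reduces all other changes to it. Section~\ref{sec:digital} builds the digital model and Section~\ref{sec:limits} proves the lower bounds. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

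\section{Overview of the model and the proof}
\label{sec:overview}

\begin{table}[t]
\centering
\begin{tabular}{c|l}
$d$ & number of units, each with its own clock\\
$x_u(t)$ & phase of clock $u$ at time $t$, counted in cycles\\
$\theta$, $f$ & vectors of initial phases and of frequencies\\
$\delta$ & tolerance on the periods\\
$S_u$, $W_u$ & sampling window and switching window of unit $u$\\
$w$ & least distance from a window to the ends of the cycle\\
$\Omega$ & value of a signal that is neither $0$ nor $1$\\
$D$, $D^\eps$ & a design, and the same design with windows widened by $\eps$\\
$n$ & bound on the number of automaton states\\
$H$ & bound on the coefficients of integer linear forms\\
$|v|$, $|v|_\infty$ & Euclidean norm and maximum norm
\end{tabular}
\caption{Notations}
\label{tab:notations}
\end{table}

Table~\ref{tab:notations} lists the main symbols. The phases of the $d$ clocks form a point $x(t)$ of $\R^d$. With constant periods, this point moves along a line. Whether a register may sample or switch depends only on its phase modulo $1$. A design is thus a finite automaton whose transitions are tied to places on the torus $\R^d/\Z^d$.

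Suppose that the line is almost parallel to an integer vector $m$. On the torus it then makes nearly closed turns, and drifts a little after each turn. In any $n$ turns some state repeats. We can delete or duplicate the turns between the two occurrences while hardly moving the others. This changes the number of turns per unit of drift by any factor we like, and it preserves the failure (Lemma~\ref{lem:move}).

With several clocks, the drift may itself be almost periodic and have a slower drift of its own. We separate the motion into at most $d$ time scales (Lemma~\ref{lem:scales}). Frequency vectors with the same signs are almost parallel at each scale, once the faster motions are factored out (Lemma~\ref{lem:signs}). At each scale the remaining difference is removed by at most $2d$ of the elementary changes above (Lemma~\ref{lem:steps}). The total number of changes is $O(d^2)$, however far apart the scales are.

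\section{Multi-clock designs and the main statements}
\label{sec:model}

\subsection{Clocks and cells}

A \emph{path} is a continuous, piecewise affine map $x:[0,\infty)\to\R^d$. We require that each bounded interval meets finitely many pieces and that the speed has a positive lower bound. The \emph{velocities} of $x$ are its derivatives on the pieces. A \emph{clocking} is a path with $x(0)\in[0,1)^d$ for which all coordinates of all velocities have a common positive lower bound. Cycle $c$ of unit $u$ consists of the times with $c\le x_u(t)<c+1$.

Constant periods $\tau_u$ give the clocking $x(t)=\theta+tf$, where $f_u=1/\tau_u$. Let $0\le\delta<1$. There is a reference period with $1-\delta\le\tau_u/\tau_{\rm ref}\le1+\delta$ for all $u$ exactly when
\begin{equation}\label{eq:tolerance}
(1-\delta)f_u\le(1+\delta)f_v\qquad\text{for all }u,v .
\end{equation}

\begin{definition}{\bf Cells.}
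Let $H\ge1$. Two nonzero vectors $f,g\in\R^d$ lie in the same \emph{cell of order $H$} if $h\cdot f$ and $h\cdot g$ have the same sign ($-$, $0$ or $+$) for all $h\in\Z^d$ with $|h|_\infty\le H$. A path is \emph{confined} to a cell if its velocities lie in a compact subset of that cell.
\end{definition}

There are finitely many cells of each order. Each is a convex cone that is open in its linear span. The line $\theta+tf$ is confined to the cell of $f$.

\subsection{Units and registers}

A \emph{design} $D$ has $d$ units. Each unit has state bits, output registers and input registers. Its state determines an enable bit and a data bit for each of its output registers.

Signals take values in $\{0,1,\Omega\}$. Each input register is driven by a circuit over the output signals of all units, evaluated in Kleene's three-valued logic. A wire and a wired-AND bus are examples. We use one property of this logic, \emph{monotonicity}: replacing some arguments by $\Omega$ either preserves the result or turns it into $\Omega$.

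Unit $u$ has a \emph{sampling window} $S_u$ and a \emph{switching window} $W_u$, both closed intervals inside $(0,1)$. Let $w>0$ be the least distance from a window to $\{0,1\}$. For $0\le\eps<w$, the design $D^\eps$ is obtained by extending every window by $\eps$ at both ends.

\begin{definition}{\bf Executions.}\label{def:execution}
In an execution along a clocking $x$, each unit starts with an initial state and initial outputs, and does nothing in cycle $0$. If unit $u$ is in state $s$ in cycle $c\ge1$, then:
\begin{enumerate}
\item An enabled output register shows its old content until $x_u$ reaches $c+W_u$. It shows $\Omega$ while $x_u\in c+W_u$, and its data bit afterwards. The other output registers are unchanged.
\item Each input register takes a value $b\in\{0,1\}$ such that its input is $b$ or $\Omega$ at some time when $x_u\in c+S_u$.
\item The unit \emph{reports} $(u,s)$ at some time when $x_u\in c+W_u$.
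\item The next state is computed from $s$, the sampled values and free primary inputs.
\end{enumerate}
The \emph{trace} lists the reports in order of time, with simultaneous reports in any order.
\end{definition}

Rules 1 and 2 describe the analog registers of~\cite{Sch11}. An input that is stable and defined throughout the sampling window is read correctly. Any other input resolves to an arbitrary bit before the next cycle. To recover the timing parameters of~\cite{Sch11}, put the clock edge at a phase $e$ and take
\[
S_u=[e-t_s,\,e+t_h],\qquad W_u=[e+t_{p_{\min}},\,e+t_{p_{\max}}].
\]
A suitable $e$ exists because the four parameters sum to less than $1$. The switching window is half-open in~\cite{Sch11}, a difference that any positive margin absorbs.

A \emph{monitor} $B$ is a B\"uchi automaton that accepts the incorrect traces. Any $\omega$-regular safety or liveness property of the trace can be given in this way. The design \emph{fails along} $x$ if $B$ accepts the trace of some execution along $x$. It is \emph{$\delta$-correct} if it fails along no clocking $\theta+tf$ satisfying~\eqref{eq:tolerance}. By monotonicity, widening the windows only adds traces.

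\subsection{Main statements}

Let $N$ be the total number of state bits, output registers and input registers, and let $|B|$ be the number of monitor states. For a design we put
\[
n=10^d\,3^N\,|B| .
\]

\begin{theorem}{\bf Transfer of Failures.}\label{thm:hardware}
Let $0<\eps<w/2$ and $H\ge2^{12}d^5n/\eps$. Let $x$ and $x'$ be clockings with $x(0)=x'(0)$, confined to the same cell of order $H$. If $D$ fails along $x$, then $D^\eps$ fails along $x'$.
\end{theorem}

Thus a proof for $D^\eps$ at one frequency vector is a proof for $D$ on the whole cell. Outside finitely many hyperplanes the cell is open. There the proof also covers all sufficiently small cycle-to-cycle jitter, although such jitter can accumulate without bound.

For the next statement, $D$ and $B$ are given by circuits. The numbers $\delta$ and $\eps$ and the ends of the windows are rationals written in binary, and $q$ is the denominator of $\delta$.

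\begin{theorem}{\bf Digital Model.}\label{thm:digital}
Let $0<\eps<w/2$. One can construct in polynomial time a single-clock circuit $\M$ with $O(d^2\log(nq/\eps))$ flip-flops and an output \emph{alarm}, with the following properties. Call $\M$ \emph{quiet} if no input sequence raises the alarm infinitely often.
\begin{enumerate}
\item If $\M$ is quiet, then $D$ is $\delta$-correct.
\item If $D^\eps$ is $\delta$-correct, then $\M$ is quiet.
\end{enumerate}
Distinguishing the case where $D^\eps$ is $\delta$-correct from the case where $D$ is not $\delta$-correct is PSPACE-complete. The number $d$ is part of the input.
\end{theorem}

\section{Analog signals and clocked automata}
\label{sec:automata}

\subsection{Clocked automata}

A \emph{clocked automaton} is a finite directed graph in which some edges are accepting. Each state has an \emph{invariant} and each edge has a \emph{guard}. These are arbitrary $\Z^d$-periodic subsets of $\R^d$.

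\begin{definition}{\bf Runs.}
A run along a path $x$ with margin $\eta\ge0$ is an infinite walk through states $q_0,q_1,\dots$, together with times $0=t_0\le t_1\le\cdots$ tending to infinity, such that:
\begin{enumerate}
\item for $i\ge1$, the point $x(t_i)$ is within $\eta$ of the guard of the $i$-th edge;
\item for $i\ge0$ and $t_i\le t\le t_{i+1}$, the point $x(t)$ is within $\eta$ of the invariant of $q_i$.
\end{enumerate}
These distances use the maximum norm. The run is \emph{accepting} if it takes accepting edges infinitely often.
\end{definition}

Fix a positive integer $n$. We write $x\approx_\eps x'$ if the following holds for every clocked automaton with at most $n$ states and every $\eta\ge0$. Whenever there is an accepting run with margin $\eta$ along one of the two paths, there is an accepting run from the same state with margin $\eta+\eps$ along the other. This relation is symmetric, and errors add under composition.

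\begin{theorem}{\bf Transfer of Runs.}\label{thm:runs}
Let $0<\eps\le1$ and $H\ge2^{12}d^5n/\eps$. If two paths $x,x'$ start at the same point and are confined to the same cell of order $H$, then $x\approx_\eps x'$.
\end{theorem}

We prove this in Sections~\ref{sec:example} and~\ref{sec:proof}. We first show that it implies Theorem~\ref{thm:hardware}.

\subsection{The automaton of a design}

A state of the automaton $\A$ consists of a monitor state and the following data for each unit:
\begin{itemize}
\item its state and the contents of its output registers;
\item for each input register, one of $0$, $1$ and \emph{pending};
\item a stage, which is \emph{idle}, \emph{ready}, \emph{begun}, \emph{reported} or \emph{ended};
\item a \emph{half bit}.
\end{itemize}
There are at most $10^d3^N|B|$ states. The invariant requires $x_u\in[0,\frac12]+\Z$ if the half bit of $u$ is $0$, and $x_u\in[\frac12,1]+\Z$ if it is $1$. In the stages \emph{begun} and \emph{reported}, enabled output registers show $\Omega$. In all other cases an output register shows its content.

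Unit $u$ contributes the following edges.
\begin{itemize}
\item \emph{Begin}, \emph{report} and \emph{end} have guard $x_u\in W_u+\Z$. In this order, they move the stage from \emph{ready} to \emph{ended}. A report makes a step of the monitor, and is accepting if that step enters an accepting state. The end edge loads the enabled output registers.
\item \emph{Sample} has guard $x_u\in S_u+\Z$ and is unavailable in stage \emph{idle}. It gives a pending register a value $b$, provided that its input is currently $b$ or $\Omega$.
\item \emph{Mid} has guard $x_u\in\frac12+\Z$ and changes the half bit from $0$ to $1$.
\item \emph{Next} has guard $x_u\in\Z$ and changes the half bit from $1$ to $0$. It requires either stage \emph{idle}, or stage \emph{ended} with no pending register. In the second case it updates the state of the unit. In both cases the stage becomes \emph{ready} and the input registers become pending.
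\end{itemize}
In a \emph{start state for $\theta$}, the units and the monitor have initial values, all stages are \emph{idle}, and the half bits are $\lfloor2\theta_u\rfloor$.

\begin{proposition}{\bf Translation.}\label{prop:translation}
Let $x$ be a clocking and let $0\le\eps<w/2$. Consider runs of $\A$ along $x$ from start states for $x(0)$.
\begin{enumerate}
\item If $D$ fails along $x$, there is an accepting run with margin $0$.
\item If there is an accepting run with margin $\eps$, then $D^\eps$ fails along $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take the begin and end edges at the ends of the switching windows. Take samples and reports at the times provided by Definition~\ref{def:execution}, and take mid and next edges at their exact phases. Among simultaneous edges, put begin edges first and end edges last, and keep the reports in trace order.

(2) Let $k$ be $\lfloor2x_u(0)\rfloor$ plus the number of mid and next edges of $u$ taken so far. We claim that
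\begin{equation}\label{eq:lift}
k/2-\eps\le x_u\le(k+1)/2+\eps .
\end{equation}
This holds initially. Since $\eps<1/4$, the integer translates of this interval are disjoint. The invariant and continuity therefore preserve~\eqref{eq:lift} while $k$ is unchanged. When $k$ increases, the guard places $x_u$ within $\eps$ of $(k+1)/2$. This proves the claim.

Hence each unit takes infinitely many next edges, and between the $c$-th and the $(c+1)$-th we have $x_u-c\in[-\eps,1+\eps]$. Since $\eps<w-\eps$, its other edges in that period occur in the widened windows of cycle $c$.

Read off the states, samples and reports from the run, and define the signals of $D^\eps$ by Rule~1. Only Rule~2 remains to be checked. Outside the widened switching windows of a unit, its signals in $D^\eps$ and in $\A$ agree. Inside such a window, disabled registers agree and enabled registers show $\Omega$ in $D^\eps$. By monotonicity, an input that is $b$ or $\Omega$ in $\A$ is also $b$ or $\Omega$ in $D^\eps$. Every sample is thus legal, and the monitor accepts the trace.
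\end{proof}

Theorem~\ref{thm:hardware} follows by applying part (1), Theorem~\ref{thm:runs} and part (2).

\section{A first case: changing the speed of a drift}
\label{sec:example}

Consider two clocks with frequencies $1$ and $1+\alpha$, where $\alpha>0$ is tiny. The second gains $\alpha$ of a cycle per cycle. To imitate a run with a drift a million times faster, we must drop almost all of its cycles. This is possible because the run must pass through many loops before the relative phase changes noticeably. To imitate it with a slower drift, we repeat loops. Here the fast motion has direction $m=(1,1)$. The next lemma allows any integer vector and any variation of the drift.

\begin{lemma}{\bf One Move.}\label{lem:move}
Let $m\in\Z^d$, let $\ell$ be a linear form with $\ell(m)=1$, and let $\gamma>0$. Let $x,x'$ be paths with $x(0)=x'(0)$ and $x'(t)-x(t)\in\R m$ for all $t$. Suppose that every velocity $v$ of either path satisfies
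\[
|v-\ell(v)m|\le\gamma\,\ell(v).
\]
Then $x\approx_{4n\gamma}x'$.
\end{lemma}

\begin{proof}
Write
\[
x(t)=x(0)+a(t)m+y(t),\qquad x'(t)=x(0)+a'(t)m+y(t),
\]
with $\ell(y(t))=0$. The function $y$ is common to both paths. Every velocity satisfies $|v|\le(|m|+\gamma)\ell(v)$, so $a$ and $a'$ are increasing bijections of $[0,\infty)$. For $s\le t$ we have
\begin{equation}\label{eq:drift}
|y(t)-y(s)|\le\gamma\min\{a(t)-a(s),\ a'(t)-a'(s)\}.
\end{equation}
By symmetry it suffices to transfer an accepting run from $x$ to $x'$.

\emph{Cutting.} For $k\ge0$, \emph{block} $k$ is the part of the run with $k<a(t)\le k+1$. View it as an arc from the state in which it starts to the state in which it ends.

Put $s_0=0$. Let $s_{i+1}$ be the first time at which $a$ is an integer and both $a$ and $a'$ have grown by at least $2n$ since $s_i$. At the first time when both have grown by at least $2n$, one has grown by exactly $2n$. From then until $s_{i+1}$, the function $a$ grows by less than $1$. By~\eqref{eq:drift},
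\begin{equation}\label{eq:diameter}
\operatorname{diam}\,y([s_i,s_{i+1}])\le(2n+1)\gamma .
\end{equation}
The blocks between $s_i$ and $s_{i+1}$ form a walk $P_i$ with at least $2n$ arcs. If some of them contain an accepting edge, mark one such block.

\emph{Adjusting the length.} Let $L\ge n$ be real. We claim that there is a walk with the same ends as $P_i$ that uses only blocks of $P_i$, contains the marked block if there is one, and has length in $[L,L+n)$.

Any $n$ consecutive arcs contain a closed subwalk of length between $1$ and $n$. If the walk is shorter than $L$, repeat such a subwalk until the length is at least $L$. If its length is at least $L+n\ge2n$, then some $n$ consecutive arcs avoid the marked block. Delete a closed subwalk among them, and continue until the length is below $L+n$. This proves the claim.

Put $b_0=0$. Apply the claim to $P_i$ with $L=a'(s_{i+1})-b_i$, and let $b_{i+1}$ be $b_i$ plus the length of the resulting walk $P'_i$. By induction,
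\begin{equation}\label{eq:length}
a'(s_i)\le b_i<a'(s_i)+n ,
\end{equation}
and this also ensures that $L\ge n$ at each step.

\emph{Pasting.} Keep the edges taken at time $0$, and then play the blocks of $P'_0P'_1\cdots$ along $x'$. Suppose that position $j$ of this sequence, counted from $0$, holds block $k$ of $P_i$. For $0\le\sigma\le1$, match the time $t$ with $a(t)=k+\sigma$ to the time $t'$ with $a'(t')=j+\sigma$. Take each edge of the block at its matching time. Then
\[
x'(t')-x(t)=(j-k)m+y(t')-y(t).
\]
Here $t\in[s_i,s_{i+1}]$. By~\eqref{eq:length}, $t'\ge s_i$ and $a'(t')<a'(s_{i+1})+n$. Now~\eqref{eq:drift} and~\eqref{eq:diameter} give
\[
|y(t')-y(t)|\le(3n+1)\gamma\le4n\gamma .
\]
Guards and invariants are unchanged by the integer vector $(j-k)m$, so the margin grows by at most $4n\gamma$. Consecutive blocks meet in a common state, and each block has finitely many edges. Infinitely many blocks are marked and all of them are kept. We have therefore built an accepting run.
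\end{proof}

\section{Proof of the transfer theorem}
\label{sec:proof}

\subsection{Proof roadmap}

Fix a cell $C$ of order $H$ as in Theorem~\ref{thm:runs}. A subspace is \emph{rational} if it is spanned by integer vectors. Choose $f\in C$ with $|f|=1$ such that every rational subspace containing $f$ contains $C$. This is possible because $C$ is open in its span and there are only countably many rational subspaces. We will connect every path confined to $C$ to a line of direction $f$, using at most $2d^2$ applications of Lemma~\ref{lem:move}.

Put
\[
\rho=\frac{\eps}{192\,n\,d^4},\qquad\text{so that}\qquad H\ge\frac{21d}{\rho}\quad\text{and}\quad 6d^2\rho<1 .
\]
Write $v^\perp=v-(f\cdot v)f$. For $T\ge\rho$ we use the following Euclidean norm and its dual:
\[
\|v\|_T^2=\frac{(f\cdot v)^2}{T^2}+\frac{|v^\perp|^2}{\rho^2},\qquad
(\|h\|_T^*)^2=T^2(f\cdot h)^2+\rho^2|h^\perp|^2 .
\]
The unit ball of $\|\cdot\|_T$ is a thin ellipsoid around the direction $f$, of radius $\rho$ and half-length $T$. The norm $\|v\|_T$ does not increase with $T$, and $\|h\|_T^*\ge\rho|h|$. We also need the cones
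\[
\Gamma_T(\kappa)=\Bigl\{v:\ f\cdot v>0,\ \ \frac{|v^\perp|}{\rho}\le\kappa\,\frac{f\cdot v}{T}\Bigr\},
\]
which shrink as $T$ grows.

The \emph{covering radius} of a lattice is the largest distance from a point of its span to the lattice. We use the following transference theorem of Banaszczyk~\cite{Ban93}.
\begin{quote}
Let $\Lambda$ be a Euclidean lattice of rank $k$. If every nonzero vector of the dual lattice has length at least $1$, then the covering radius of $\Lambda$ is at most $k/2$.
\end{quote}

\subsection{Lemma 2: Separating the time scales}

The next lemma adapts the canonical filtration of a lattice, due to Stuhler and Grayson~\cite{Gra84}, to the family of norms $\|\cdot\|_T$. Informally, $V_i$ consists of the directions that the line has explored by time $T_i$. We write $V^\circ$ for the set of $h$ with $h\cdot v=0$ for all $v\in V$.

\begin{lemma}{\bf Time Scales.}\label{lem:scales}
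There are rational subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_r$ with $f\in V_r\setminus V_{r-1}$, and numbers $\rho<T_1<\dots<T_r$, such that for $1\le i\le r$:
\begin{enumerate}
\item $V_i\cap\Z^d$ has covering radius at most $d/2$ for $\|\cdot\|_{T_i}$;
\item $V_{i-1}^\circ\cap\Z^d$ has covering radius at most $d/2$ for $\|\cdot\|^*_{T_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a rational subspace $V$, let $\vol_T(V)$ be the covolume of $V\cap\Z^d$ for $\|\cdot\|_T$, with $\vol_T(0)=1$. We construct $V_i$ and $T_i$ so that
\begin{equation}\label{eq:minimal}
\vol_{T_i}(V)>\vol_{T_i}(V_i)\qquad\text{for all rational }V\supsetneq V_i .
\end{equation}
This holds for $V_0=0$ and $T_0=\rho$. Indeed $\|\cdot\|_\rho=|\cdot|/\rho$, and a lattice of integer vectors has ordinary covolume at least $1$.

Suppose that $f\notin V_{i-1}$. As $T\to\infty$, the number $\vol_T(\R^d)$ tends to $0$. The number $\vol_T(V_{i-1})$ has a positive limit, since $|v^\perp|$ is a norm on $V_{i-1}$. So for large $T$, some rational $V\supsetneq V_{i-1}$ has $\vol_T(V)\le\vol_T(V_{i-1})$. On a bounded range of $T$ only finitely many subspaces can do so, since only finitely many have covolume below a given bound. Hence there is a least such $T\ge T_{i-1}$. Call it $T_i$. By~\eqref{eq:minimal} it exceeds $T_{i-1}$, and by continuity
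\begin{equation}\label{eq:weak}
\vol_{T_i}(V)\ge\vol_{T_i}(V_{i-1})\qquad\text{for all rational }V\supseteq V_{i-1}.
\end{equation}
Let $V_i$ have the largest dimension among the subspaces that give equality. Then $V_i\supsetneq V_{i-1}$ and~\eqref{eq:minimal} holds. Stop as soon as $f\in V_i$.

Now work at $T=T_i$. Let $\Lambda$ be the image of $\Z^d$ in $\R^d/V_{i-1}$, with the quotient norm. Its primitive sublattices correspond to the rational subspaces $V\supseteq V_{i-1}$. Their covolumes are $\vol_T(V)/\vol_T(V_{i-1})$, which is at least $1$ by~\eqref{eq:weak}. The case of rank one shows that nonzero vectors of $\Lambda$ have length at least $1$. The lattices $\Lambda$ and $V_{i-1}^\circ\cap\Z^d$ are dual to each other, so transference gives (2).

Let $\Lambda'$ be the sublattice corresponding to $V_i$. It has covolume $1$. The length of a primitive vector of its dual equals the covolume of its kernel in $\Lambda'$ divided by the covolume of $\Lambda'$. This length is therefore at least $1$. By transference, $\Lambda'$ has covering radius at most $(\dim V_i-\dim V_{i-1})/2$.

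To approximate a point of $V_i$, round first in the quotient and then in $V_{i-1}$. Since $\|\cdot\|_{T_i}\le\|\cdot\|_{T_{i-1}}$, induction on $i$ bounds the covering radius of $V_i\cap\Z^d$ by $(\dim V_i)/2$. This gives (1).
\end{proof}

\subsection{Lemma 3: From signs to directions}

We now use the signs that define the cell.

\begin{lemma}{\bf Alignment.}\label{lem:signs}
There are continuous maps $\Phi_0,\dots,\Phi_r:C\to\R^d$ with $\Phi_0(g)=g$ and $\Phi_r(g)=f$, such that for $1\le i\le r$ and $g\in C$,
\[
\Phi_{i-1}(g),\ \Phi_i(g)\in\Gamma_{T_i}(1/19)\qquad\text{and}\qquad\Phi_i(g)-\Phi_{i-1}(g)\in V_i .
\]
\end{lemma}

\begin{proof}
Fix $i$ and put $T=T_i$. Let $E$ be the Euclidean space $V_{i-1}^\circ$ with norm $\|\cdot\|_T^*$. A vector $v\in\R^d$ defines a linear form $h\mapsto h\cdot v$ on $E$. The norm $[v]$ of this form is the $\|\cdot\|_T$-distance from $v$ to $V_{i-1}$. In particular $0<[f]\le1/T$.

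By Lemma~\ref{lem:scales}(2), each point of $E$ of norm $20d$ is within $d/2$ of an integer vector $h\in E$. This vector has $|h|_\infty\le21d/\rho\le H$, so $h\cdot f$ and $h\cdot g$ have the same sign.

Let $\varphi\in E$ be the unit vector that represents the form of $f/[f]$. Rounding $20d\varphi$ gives an $h$ with $h\cdot f>0$. Hence $h\cdot g>0$ and $[g]>0$. Let $\psi\in E$ represent $g/[g]$, and let $\Delta$ be the distance from $\varphi$ to $\psi$. If $\Delta>0$, the point $20d(\varphi-\psi)/\Delta$ has inner product $10d\Delta$ with $\varphi$ and $-10d\Delta$ with $\psi$. If $\Delta>1/20$, rounding this point would give an $h$ with $h\cdot f>0>h\cdot g$. Thus $\Delta\le1/20$.

Put $\lambda=[f]/[g]$, and let $z$ be the point of $\lambda g+V_{i-1}$ nearest to $f$ for $\|\cdot\|_T$. Then
\[
\|z-f\|_T=[\lambda g-f]=\Delta\,[f]\le\frac1{20T}.
\]
So $f\cdot z\ge19/20$ and $|z^\perp|/\rho\le1/(20T)$, which places $z$ in $\Gamma_T(1/19)$. Define $\Phi_{i-1}(g)=z/\lambda$. It depends continuously on $g$, and
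\[
\Phi_{i-1}(g)\in(g+V_{i-1})\cap\Gamma_{T_i}(1/19).
\]
In particular $\Phi_0(g)=g$. Finally put $\Phi_r(g)=f$. This vector lies in every cone. It also lies in $g+V_r$, because $C\subseteq V_r$ by the choice of $f$. The lemma follows, since the subspaces increase with $i$ and the cones shrink.
\end{proof}

\subsection{Lemma 4: Moving along integer vectors}

The vectors $\Phi_{i-1}(g)$ and $\Phi_i(g)$ may have very different lengths. We must join them without leaving a cone around $f$. We do so by correcting the length first.

\begin{lemma}{\bf Integer Steps.}\label{lem:steps}
Let $1\le i\le r$, $T=T_i$ and $p=\dim V_i$. There is a basis $m_1,\dots,m_p$ of $V_i$, made of integer vectors with $\|m_j\|_T\le6d^2$, with the following property. Let $g,g'\in\Gamma_T(1/19)$ satisfy $g'-g\in V_i$ and $f\cdot g\le f\cdot g'$. Then there are vectors $g=g_0,g_1,\dots,g_p=g'$ in $\Gamma_T(1)$ with
\[
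g_j-g_{j-1}\in\R m_j\qquad\text{and}\qquad f\cdot g_j\ge\tfrac12\,f\cdot g .
\]
\end{lemma}

\begin{proof}
Lengths and orthogonality in $V_i$ refer to $\|\cdot\|_T$. Choose an orthonormal basis $o_1,\dots,o_p$ of $V_i$ with $o_2,\dots,o_p$ orthogonal to $f$. By Lemma~\ref{lem:scales}(1), there are integer vectors $m_j=5d^2(o_j+z_j)$ in $V_i$ with $\|z_j\|_T\le1/(10d)$. They have length at most $6d^2$. For $c\in\R^p$ and any set $J$ of indices,
\begin{equation}\label{eq:rounding}
\Bigl\|\sum_{j\in J}c_jz_j\Bigr\|_T\le\frac{|c|}{10}.
\end{equation}
In particular the $m_j$ form a basis.

Scale $g$ and $g'$ together so that $f\cdot g'=T$. Then $v=g'-g$ satisfies $0\le f\cdot v\le T$ and $\|v^\perp\|_T\le2/19$, so $\|v\|_T\le1.01$. Write $v=\sum_jc_j(o_j+z_j)$. By~\eqref{eq:rounding}, $|c|\le\|v\|_T+|c|/10$, whence $|c|\le1.2$.

Project the identity $\sum_jc_jo_j=v-\sum_jc_jz_j$ onto the span of $o_2,\dots,o_p$. The vectors $v$ and $v^\perp$ have the same projection, so
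\[
\Bigl\|\sum_{j\ge2}c_jo_j\Bigr\|_T\le\frac2{19}+0.12<0.23 .
\]
Put $g_k=g+\sum_{j\le k}c_j(o_j+z_j)$. For $k\ge1$ we obtain $\|g'-g_k\|_T\le0.23+0.12=0.35$. Hence $f\cdot g_k/T\ge0.65$ and $|g_k^\perp|/\rho\le0.35+1/19<0.65$. Both conclusions follow.
\end{proof}

\subsection{Induction step}

\begin{proof}[Proof of Theorem~\ref{thm:runs}]
Let $x$ be confined to $C$. For $0\le i\le r$ define
\[
x^{(i)}(t)=x(0)+\int_0^t\Phi_i(\dot x(s))\,ds .
\]
The function $f\cdot\Phi_i$ is positive and continuous. By confinement, it has a positive lower bound on the velocities of $x$. So each $x^{(i)}$ is a path. We have $x^{(0)}=x$ and $x^{(r)}(t)=x(0)+tf$.

Fix $i\ge1$ and take $m_1,\dots,m_p$ from Lemma~\ref{lem:steps}. We pass from $x^{(i-1)}$ to $x^{(i)}$ in $2p$ moves. They change the velocities by multiples of $m_1,\dots,m_p,m_p,\dots,m_1$, in this order.

Consider one piece of $x$, on which the two paths have velocities $g$ and $g'$. By Lemma~\ref{lem:signs}, these lie in $\Gamma_{T_i}(1/19)$ and differ by a vector of $V_i$. If $f\cdot g\le f\cdot g'$, follow the sequence of Lemma~\ref{lem:steps} during the first $p$ moves, and change nothing afterwards. Otherwise, change nothing during the first $p$ moves, and then follow the sequence from $g'$ to $g$ backwards. All intermediate velocities $v$ lie in $\Gamma_{T_i}(1)$, and $f\cdot v$ has a positive lower bound. Integrating them from $x(0)$ gives paths.

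Consider a move along $m=m_j$. We have $|m^\perp|\le6d^2\rho<1\le|m|$, so $f\cdot m\ne0$. Replace $m$ by $-m$ if necessary, so that $0<f\cdot m\le6d^2T_i$. Put $\ell(v)=(f\cdot v)/(f\cdot m)$. For $v\in\Gamma_{T_i}(1)$,
\[
\Bigl|\frac{v}{\ell(v)}-m\Bigr|=\Bigl|\frac{f\cdot m}{f\cdot v}\,v^\perp-m^\perp\Bigr|
\le\frac{\rho}{T_i}\,(f\cdot m)+|m^\perp|\le12d^2\rho .
\]
Lemma~\ref{lem:move} applies with $\gamma=12d^2\rho$, so the move costs a margin of $48nd^2\rho$.

There are at most $d$ scales and at most $2d$ moves per scale. The total cost is at most $96nd^4\rho=\eps/2$. Thus $x$ is related by $\approx_{\eps/2}$ to the line $x(0)+tf$. The same holds for $x'$, and therefore $x\approx_\eps x'$.
\end{proof}

\section{The digital model}
\label{sec:digital}

\subsection{Integer frequencies}

\begin{proposition}{\bf Cutoff.}\label{prop:cutoff}
Every cell of order $H$ contains an integer vector $k$ with $|k|_\infty\le d!\,H^{d-1}$.
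\end{proposition}

\begin{proof}
The closure of the cell is a polyhedral cone inside an orthant, so it is generated by its extreme rays. Each of these satisfies $d-1$ independent equations $h\cdot v=0$ with $h\in\Z^d$ and $|h|_\infty\le H$. By Cramer's rule, it is generated by an integer vector with entries at most $(d-1)!\,H^{d-1}$ in absolute value. Add a maximal linearly independent set of these vectors. The sum lies in the relative interior of the cone, which is the cell.
\end{proof}

\subsection{Construction and correctness}

\begin{proof}[Proof of Theorem~\ref{thm:digital}]
Put
\[
H=\max\{\lceil2^{14}d^5n/\eps\rceil,\,2q\},\qquad K=d!\,H^{d-1},\qquad G=2\lceil4K/\eps\rceil .
\]
Within a cell of order $H$, Theorem~\ref{thm:runs} transfers runs at cost $\eps/4$. After multiplication by $q$, the inequalities~\eqref{eq:tolerance} have integer coefficients of size at most $H$. They therefore hold on all of a cell or on none of it.

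The circuit $\M$ first reads three things from its inputs: a vector $k\in\{1,\dots,K\}^d$ satisfying~\eqref{eq:tolerance}, a vector $z\in\{0,\dots,G-1\}^d$, and a start state of $\A$ for $z/G$. In each later step, the inputs select one of two actions. The circuit either \emph{advances} $z$ to $z+k$ modulo $G$, or takes an edge of $\A$.

It checks that $z/G$ is always within $\eps/2$ of the current invariant and of the guard of each edge taken. An invalid input or a failed check silences the alarm forever. Otherwise the alarm is raised whenever both an advance and an accepting edge have occurred since the previous alarm.

The guards and invariants of $\A$ are products of rational arcs, so these checks have polynomial size. The circuit stores $O(\log n+d\log G)=O(d^2\log(nq/\eps))$ bits.

(1) Suppose that $D$ fails along $\theta+tf$, with $f$ satisfying~\eqref{eq:tolerance}. Proposition~\ref{prop:cutoff} gives a vector $k$ in the cell of $f$. It is positive and satisfies~\eqref{eq:tolerance}. Proposition~\ref{prop:translation} and Theorem~\ref{thm:runs} give an accepting run along $x(t)=\theta+tk/G$ with margin $\eps/4$.

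Start $\M$ with $z=\lfloor G\theta\rfloor$. Since $G$ is even, the start states for $z/G$ and for $\theta$ agree. After $j$ advances, take the edges that the run takes in $[j,j+1)$. Throughout this interval, $z/G$ is within $(K+1)/G\le\eps/4$ of $x(t)$ modulo $\Z^d$. All checks succeed, so $\M$ is not quiet.

(2) Suppose that the alarm is raised infinitely often after the initial choices $k$ and $z$. Give time $j$ to the edges taken after exactly $j$ advances. Since $K/G\le\eps/8$, this is an accepting run along $z/G+tk/G$ with margin $5\eps/8$. By Proposition~\ref{prop:translation}, $D^\eps$ is not $\delta$-correct.

Quietness is the absence of a reachable cycle through an alarm in the state graph of $\M$. This is decidable in polynomial space. For hardness, take one unit with no input registers. Its traces do not depend on the windows or on the clocking, and reachability in sequential circuits is PSPACE-hard.
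\end{proof}

\subsection{Consequences}

Let $F_\eta$ be the set of positive vectors $f$ satisfying~\eqref{eq:tolerance} such that $D^\eta$ fails along $\theta+tf$ for some $\theta$. The \emph{timing margin} of $D$ is the supremum of the $\eta\in[0,w/2]$ with $F_\eta=\emptyset$, or $0$ if there is none.

\begin{corollary}{\bf Frequencies and Margins.}
Under the assumptions of Theorem~\ref{thm:digital}, one can compute a finite union $F$ of cells with $F_0\subseteq F\subseteq F_\eps$. The timing margin can be computed to within $\eps$ in polynomial space.
\end{corollary}

\begin{proof}
Let $F$ be the union of the cells of those $k$ for which $\M$ can raise the alarm infinitely often. Part (1) above gives $F_0\subseteq F$. The run in part (2) transfers to every vector in the cell of $k$ with margin $5\eps/8+\eps/4<\eps$. So $F\subseteq F_\eps$.

For the margin, put $\eps'=\eps/2$. Apply Theorem~\ref{thm:digital} with margin $\eps'$ to $D^\eta$ for successive multiples $\eta$ of $\eps'$ in $[0,w/2]$. A quiet model shows that the timing margin is at least $\eta$. A model that is not quiet shows that it is at most $\eta+\eps'$. Return the first $\eta$ whose model is not quiet, or $w/2$ if there is none.
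\end{proof}

The method also covers components with delays in absolute time. Consider a timed B\"uchi automaton~\cite{AD94} whose guards are conjunctions of constraints $y\le a$ and $y\ge a$, with natural numbers $a$ in binary. Some edges are labelled by one of $d$ \emph{sources}. We are given a rational jitter $J\in[0,1/4]$ and rational intervals $[\alpha_u,\beta_u]\subset(0,\infty)$. Call a time-divergent run \emph{driven} if there are real periods $\tau_u\in[\alpha_u,\beta_u]$ such that, for all $u$ and all $c\ge1$, the $c$-th edge labelled $u$ exists and is taken within $J\tau_u$ of time $c\tau_u$.

\begin{corollary}{\bf Sources of Unknown Period.}\label{cor:timed}
Given a rational $\eps\in(0,1/8)$, an algorithm using polynomial space returns one of the following two statements, and the statement it returns is true.
\begin{enumerate}
\item There is no accepting driven run.
\item There is an accepting driven run once $J$ is increased by $\eps$ and every guard is relaxed by $\eps$.
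\end{enumerate}
\end{corollary}

\begin{proof}
Track source $u$ as in Section~\ref{sec:automata}, with phase $\frac12+t/\tau_u$ and one event per cycle in the window $[\frac12-J,\frac12+J]$. Add a coordinate $x_0=Lt$, where $L=\lceil3/\eps\rceil$, with its own mid and next edges.

For each clock variable $y$, count the next edges of $x_0$ since $y$ was last reset. In a run with margin $\eta\le\eps$, this count $c$ satisfies $|c-Ly|\le1+2\eta$ by~\eqref{eq:lift}. Replace $y\le a$ by $c\le La+1$, and $y\ge a$ by $c\ge La-1$. Cap the counts just above the largest new constant. This gives a clocked automaton whose states have polynomially many bits.

An accepting driven run yields an accepting run with margin $0$. An accepting run with margin $\eps$ yields an accepting driven run of the relaxed automaton. The bounds on the periods are the homogeneous inequalities $\alpha_uLf_u\le f_0\le\beta_uLf_u$, and time can always be rescaled so that $f_0=L$.

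Repeat the construction of $\M$ in dimension $d+1$. Use these inequalities in place of~\eqref{eq:tolerance}, and take $H$ at least as large as their coefficients after clearing denominators. Fix the initial phases to $(0,\frac12,\dots,\frac12)$, which is a grid point. Return the first statement if the model is quiet, and the second otherwise.
\end{proof}

\section{Limits of the transfer}
\label{sec:limits}

\subsection{The bounds have the right order}

\begin{proposition}{\bf Lower Bound for Automata.}
Let $d\ge2$ and $k\ge1$ be integers, and let $0<\eps\le1/8$. There is a clocked automaton with $(d-1)(k+1)+1$ states that behaves as follows from its first state, along lines $tf$ with positive $f$.
\begin{enumerate}
\item It has an accepting run with margin $0$ if all ratios $f_{u+1}/f_u$ are large enough.
\item It has an accepting run with margin $\eps$ only if all these ratios are at least $k/(12\eps)$.
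\end{enumerate}
\end{proposition}

\begin{proof}
For $u=1,\dots,d-1$, the automaton waits in an unconstrained state and then follows a chain of $k+1$ edges. Their guards alternate between $x_{u+1}\in\Z$ and $x_{u+1}\in\frac12+\Z$. The $k$ inner states have invariant $x_u\in[0,\eps]+\Z$. The last chain ends in an unconstrained state with an accepting loop.

If $f_{u+1}/f_u$ is large, the chain fits into one passage of $x_u$ through $[0,\eps]+\Z$. This proves (1). With margin $\eps$, the phase $x_u$ advances by at most $3\eps$ along the chain, while $x_{u+1}$ advances by at least $k(\frac12-2\eps)\ge k/4$. This proves (2).
\end{proof}

For $M\ge H+1$, all vectors $(1,M,\dots,M^{d-1})$ lie in one cell of order $H$: the sign of a form is that of its last nonzero coefficient. Theorem~\ref{thm:runs} therefore needs $H+1\ge k/(12\eps)$, which is of order $n/(d\eps)$. Moreover, a positive integer vector that admits an accepting run with margin $\eps$ has an entry of at least $(k/(12\eps))^{d-1}$. For fixed $d$, both upper bounds are thus optimal up to a constant factor.

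The exponent $d-1$ is also needed for designs whose clocks are almost equal.

\begin{proposition}{\bf Lower Bound for Designs.}\label{prop:lower}
Let $d\ge2$ and $k\ge1$ be integers, and let $0<\delta<1$. Let $D$ consist of $d$ units with one state and no registers. There is a monitor with $O(dk)$ states for which $D$ is not $\delta$-correct, and for which the following holds. If $0\le\eps<w$ and $D^\eps$ fails along $\theta+tf$ with $f\in\Z^d$, then $f_1\ge(k/8)^{d-1}$.
\end{proposition}

\begin{proof}
Let $R_u$ count the reports of unit $u$ so far, so that $x_u-2<R_u\le x_u$. Put $Y_1=R_1$ and $g_1=f_1$. For $u\ge2$ put $Y_u=R_u-R_1$ and $g_u=f_u-f_1$. Over a duration $T$, the change in $Y_u$ differs from $g_uT$ by less than $4$.

For $u=1,\dots,d-1$ in turn, the monitor waits until $Y_u$ has grown by $k+4$. It rejects if meanwhile $Y_u$ falls more than $4$ below its starting value, or $Y_{u+1}$ moves more than $4$ from its starting value. It then waits until $Y_d$ has grown by $4$, again rejecting if $Y_d$ falls more than $4$ below its starting value. After that it accepts every continuation. This takes $O(dk)$ states.

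If stage $u$ succeeds in time $T$, then $g_uT>k$ and $|g_{u+1}|T<8$. The last stage forces $g_d>0$. For an integer vector this gives $g_d\ge1$, and hence $f_1\ge(k/8)^{d-1}$.

Conversely, take $g_u=\lambda^{u-1}$ with $0<\lambda\le1/(k+8)$. Stage $u$ lasts less than $(k+8)/g_u$, so the integer $Y_{u+1}$ moves by less than $5$ during it. No $Y_u$ ever falls by $4$. The monitor accepts, and~\eqref{eq:tolerance} holds when $\lambda$ is small.
\end{proof}

\subsection{The hypotheses are needed}

\emph{The margin cannot be removed from Theorem~\ref{thm:runs}.} Take two states that track the halves of $x_1$ by mid and next edges. Make the next edge accepting, and add $x_2\in\Z$ to its guard. From the first state, there is an accepting run with margin $0$ along $t(1,M)$ exactly when $M$ is an integer. Yet all vectors $(1,M)$ with $M>H$ share a cell of order $H$.

\emph{Confinement cannot be replaced by closeness.} In the notation of Proposition~\ref{prop:lower}, let a monitor with a bounded counter accept when $Y_2$ grows by $4$ and then falls by $4$. With constant periods this would need both $g_2>0$ and $g_2<0$, whatever the windows. With periods that vary in an arbitrarily small neighbourhood of $(1,1)$, it can happen. This example also shows that letting each cycle choose its own length is an incomplete abstraction of constant periods, even when a margin is allowed.

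\section{Related work}
\label{sec:related}

Machine-checked proofs about independently clocked devices go back to Moore's analysis of the biphase mark protocol~\cite{Moo94}. Vaandrager and de Groot~\cite{VG06} and Brown and Pike~\cite{BP06} obtained parameterized proofs for such protocols. Schmaltz~\cite{Sch11} verified a gate-level interface, and our registers and clock model come from his paper. Gerke et al.~\cite{GEFP10} later checked the FlexRay physical layer with timed automata. Each of these works verifies particular protocols or designs.

Among general methods, Clarke, Kroening and Yorav~\cite{CKY03} model the behaviours allowed by stated relations between clocks. Ganai and Gupta~\cite{GG07} generate schedules from frequency ratios. Both use bounded model checking. The recent Axilicon framework~\cite{Kay26} proves properties for every interleaving of clock edges. We know of no earlier bound on the ratios that must be examined to cover all real frequencies of arbitrarily many clocks.

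Timed automata~\cite{AD94} decide the model in which every cycle has its own length. That model is the appropriate one for oscillators that may wander over their whole tolerance. Constant unknown periods are parameters, and for parametric timed automata the general results are negative~\cite{AHV93,Doy07,TW26}. Corollary~\ref{cor:timed} allows any number of parameters. Its restrictions are that the parameters are periods of free-running sources, and that the answer has a margin.

The idea of gaining decidability from robustness is due to Fr\"anzle~\cite{Fra99}, and Puri~\cite{Pur00} analysed timed automata under perturbation. Their perturbations act at every step and can accumulate. In our setting each clock stays within a fixed phase distance of an exact periodic schedule forever.

The closest exact results concern words. Two ideal clocks with an irrational ratio interleave as a Sturmian word. Berth\'e, Karimov and Vahanwala~\cite{BKV25} decide whether a B\"uchi automaton accepts some Sturmian word, and treat other classes generated by substitutions. Berth\'e et al.~\cite{Toric} study acceptance for a given coding of a torus translation. These results need no margin. Ours does, but it applies uniformly to all directions in every dimension.

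Our geometric tools are classical. Besides the filtration of~\cite{Gra84} and the bound of~\cite{Ban93}, we borrow the idea of following a lattice along a family of norms from the parametric geometry of numbers~\cite{SS09}. Bounemoura and Fischler~\cite{BF13} used the duality between small integer forms and periodic approximations of a linear flow in Hamiltonian perturbation theory. We combine this duality with the pumping of finite automata.

\section{Conclusion and future work}
\label{sec:conclusion}

For finite-state designs with constant unknown periods, the analog part of a correctness proof can be done once and for all. Every design that is correct with a positive timing margin has a quiet digital model, and quietness implies correctness. The number of clocks affects the size of that model only polynomially. The reason is that, up to the margin, a design sees only the signs of boundedly many integer combinations of its frequencies.

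Several tasks remain. Our proofs are on paper, and formalizing Theorem~\ref{thm:runs} would let a proof assistant use it for any design. The bound $H$ counts all states of the automaton, so it is exponential in the number of registers. A bound that counts only the control logic of the clock crossings would give smaller models. Finally, we have kept the assumption that metastability resolves within one cycle, and have not studied the probability that it does not.

\begin{thebibliography}{99}

\bibitem{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
{\em Theoretical Computer Science}, 126(2):183--235, 1994.

\bibitem{AHV93}
R.~Alur, T.~A. Henzinger, and M.~Y. Vardi.
Parametric real-time reasoning.
In {\em STOC}, pages 592--601, 1993.

\bibitem{Ban93}
W.~Banaszczyk.
New bounds in some transference theorems in the geometry of numbers.
{\em Mathematische Annalen}, 296:625--635, 1993.

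\bibitem{Toric}
V.~Berth\'e, T.~Karimov, et al.
The monadic theory of toric words.
arXiv:2311.04895, 2023.

\bibitem{BKV25}
V.~Berth\'e, T.~Karimov, and M.~Vahanwala.
Automata on $S$-adic words.
arXiv:2506.17460, 2025.

\bibitem{BF13}
A.~Bounemoura and S.~Fischler.
A Diophantine duality applied to the KAM and Nekhoroshev theorems.
{\em Mathematische Zeitschrift}, 275:1135--1167, 2013.

\bibitem{BP06}
G.~M. Brown and L.~Pike.
Easy parameterized verification of biphase mark and 8N1 protocols.
In {\em TACAS}, LNCS 3920, pages 58--72, 2006.

\bibitem{CKY03}
E.~Clarke, D.~Kroening, and K.~Yorav.
Specifying and verifying systems with multiple clocks.
In {\em ICCD}, pages 48--55, 2003.

\bibitem{Doy07}
L.~Doyen.
Robust parametric reachability for timed automata.
{\em Information Processing Letters}, 102(5):208--213, 2007.

\bibitem{Fra99}
M.~Fr\"anzle.
Analysis of hybrid systems: an ounce of realism can save an infinity of states.
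In {\em CSL}, LNCS 1683, 1999.

\bibitem{GG07}
M.~K. Ganai and A.~Gupta.
Efficient BMC for multi-clock systems with clocked specifications.
In {\em ASP-DAC}, 2007.

\bibitem{GEFP10}
M.~Gerke, R.~Ehlers, B.~Finkbeiner, and H.-J. Peter.
Model checking the FlexRay physical layer protocol.
In {\em FMICS}, 2010.

\bibitem{Gra84}
D.~R. Grayson.
Reduction theory using semistability.
{\em Commentarii Mathematici Helvetici}, 59:600--634, 1984.

\bibitem{Kay26}
B.~S. Kayarabettu.
Axilicon: Lean 4 framework for multi-level hardware verification.
arXiv:2612.18767, 2026.

\bibitem{Moo94}
J~S. Moore.
A formal model of asynchronous communication and its use in mechanically verifying a biphase mark protocol.
{\em Formal Aspects of Computing}, 6(1):60--91, 1994.

\bibitem{Pur00}
A.~Puri.
Dynamical properties of timed automata.
{\em Discrete Event Dynamic Systems}, 10:87--113, 2000.

\bibitem{Sch11}
J.~Schmaltz.
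Formal verification of a time-triggered hardware interface.
arXiv:1103.2246, 2011.

\bibitem{SS09}
W.~M. Schmidt and L.~Summerer.
Parametric geometry of numbers and applications.
{\em Acta Arithmetica}, 140:67--91, 2009.

\bibitem{TW26}
H.~Tan and X.~Wang.
Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters.
arXiv:2612.39773, 2026.

\bibitem{VG06}
F.~W. Vaandrager and A.~de~Groot.
Analysis of a biphase mark protocol with Uppaal and PVS.
{\em Formal Aspects of Computing}, 18(4):433--458, 2006.

\end{thebibliography}

\end{document}
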